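# NONTRIVIAL STEADY STATES WITH DISCOUNTING IN A CONVEX STOCHASTIC ACTIVITY ANALYSIS MODEL

Claude

*Autonomous unpublished manuscript*

We study discounted optimal accumulation with many goods, a bounded convex technology, and stationary ergodic shocks. Let $\delta$ be the discount factor, and let $\ln\Gamma$ be the highest expected logarithmic rate at which small stocks of all goods can be expanded. Suppose utility is bounded, continuous, concave, nondecreasing, zero at the origin, and positive on strictly positive bundles. If $\delta\Gamma>1$, then (i) along optimal programs from strictly positive stocks, the value of the stock is only rarely near zero in the long run, and (ii) some nonrandomized stationary optimal policy has an invariant distribution under which that value is almost surely positive. If $0<\delta\Gamma<1$, both conclusions fail for some linear utility function whose coefficients depend on the shocks.

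## 1. INTRODUCTION

THE EXISTENCE of a stochastic steady state in a discounted multisector model was established by Majumdar and Radner [8, Theorem 3.2]. Under continuity and strict convexity assumptions, they showed that the optimal policy is continuous and therefore has an invariant distribution. Their theorem does not say that anything is produced or consumed in the steady state. Indeed, under their assumptions every activity needs a producible input, so a stock that is zero forever already satisfies the conclusion. The question remains when there is a *nontrivial* steady state, one that gives more utility than zero consumption.

The answer is known in several cases. Without uncertainty, it suffices that some stock can be expanded by a factor greater than $1/\delta$; see Peleg and Ryder [13], and Khan and Mitra [6] for a refinement. With one good and independent shocks, the results of Brock and Mirman [2] have been sharpened by Kamihigashi [5] and by Mitra and Roy [11].¹ With many goods and stationary shocks, the closest work is that of Marimon [9, 10]. He obtains a stationary optimal program from a turnpike theorem, and so needs stability conditions and a discount factor close to one. We know of no earlier result that identifies the range of discount factors for which a multisector stochastic technology guarantees a nontrivial steady state.

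This paper identifies that range, apart from its endpoint, for bounded convex technologies and stationary ergodic shocks. We attach to the technology an expansion factor $\Gamma$. With one good it is the geometric mean of the marginal product at zero. For a linear technology with positive random matrices, $\ln\Gamma$ is the top Lyapunov exponent. For the bounded, concave, monotone utility functions of Assumption A.3, we prove three results.

* If $\delta\Gamma>1$, every optimal program from strictly positive stocks is persistent: in the long run the value of its stock is rarely near zero, both in probability and along almost every path (Theorem 3.1).
* If $\delta\Gamma>1$, some nonrandomized stationary optimal policy has an invariant distribution under which the value of the stock is almost surely positive. Steady state utility has an explicit lower bound (Theorem 3.2, the main result).
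* If $0<\delta\Gamma<1$, then whatever the technology, there is a shock-dependent linear utility function for which every steady state is trivial (Theorem 3.3).

We need no strict convexity, no differentiability, and no continuity with respect to the shocks. We do not treat the cases $\delta\Gamma=1$ and $\Gamma=0$, or unbounded utility.

Marimon's stationary program is a function of the history of the shocks, whereas ours is an invariant distribution, as in [8]. This difference cannot be removed. For every $\delta<1$ we give an economy with independent shocks and $\Gamma=\infty$ in which no steady state is a function of that history (Example 3.2).

Section 2 describes the model and proves a duality theorem for $\Gamma$. Section 3 contains the main results. They rest on a drift inequality for a directional derivative of the value function, and on a variational argument that removes randomization. Routine measure-theoretic proofs are collected in the Appendix.

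¹ The condition of Mitra and Roy involves risk aversion, and they also prove convergence. Our condition concerns the technology alone. We claim no novelty for the case of one good and independent shocks.

## 2. A CONVEX MODEL OF PRODUCTION UNDER UNCERTAINTY

### 2.1. *Notation*

Inequalities between vectors are coordinatewise, and $x\gg0$ means that every coordinate is positive. We write $\mathbf 1=(1,\dots,1)$, $\|x\|=\sum_i|x_i|$, and $|x|$ for the Euclidean norm. A function $g(h,x)$ is a *Carathéodory function* if it is Borel in $h$ and continuous in $x$. Such a function is jointly Borel.

### 2.2. *The Environment*

ASSUMPTION A.1: The shocks $(\omega_t)_{t\in\mathbb Z}$ form a stationary ergodic process with values in a Polish space.

The history at date $t$ is $h_t=(\dots,\omega_{t-1},\omega_t)$. It lies in a Polish space $H$, and its law $\mu$ does not depend on $t$. We fix a Borel version $\lambda(dh'\mid h)$ of the law of $h_{t+1}$ given $h_t=h$. Deleting the latest shock from $h$ gives a history denoted by $h^-$.

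### 2.3. *Activities, Programs, and Optimality*

There are $m$ producible goods, $J$ activities, and $d$ primary factors. Activity levels lie in a compact convex set $A\subset\mathbb R^J_+$ that contains $0$, and stocks lie in $K=[0,b]^m$. Operating at $z$ at date $t$ requires goods $R(h_t,z)$ and primary factors $l(h_t,z)$, and yields $P(h_{t+1},z)$ at the next date. The supply of primary factors is $M(h_t)$.

ASSUMPTION A.2: The function $M:H\to\mathbb R^d_+$ is Borel. The functions $l:H\times A\to\mathbb R^d_+$ and $R,P:H\times A\to K$ are Carathéodory and vanish at $z=0$. The coordinates of $l$ and $R$ are convex in $z$, and those of $P$ are concave.

ASSUMPTION A.3: The utility function $u:H\times K\to\mathbb R_+$ is bounded and Carathéodory. It is concave and nondecreasing in consumption, $u(h,0)=0$, and $u(h,c)>0$ whenever $c\gg0$.

These assumptions are in force throughout.² Put

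$$Z(h)=\{z\in A:l(h,z)\le M(h)\},\qquad \phi(h,k)=\{z\in Z(h):R(h,z)\le k\}.$$

Activities can be scaled down: if $z\in Z(h)$ and $0\le s\le1$, then

$$sz\in Z(h),\qquad R(h,sz)\le sR(h,z),\qquad P(h',sz)\ge sP(h',z).\tag{2.1}$$

A *program* is a process $(h_t,k_t,z_t)_{t\ge0}$, adapted to a filtration $(\mathcal F_t)$, such that $h_0$ has law $\mu$, the law of $h_{t+1}$ given $\mathcal F_t$ is $\lambda(\cdot\mid h_t)$, and almost surely

$$z_t\in\phi(h_t,k_t),\qquad k_{t+1}=P(h_{t+1},z_t).$$

Randomization is thus allowed. Consumption is $c_t=k_t-R(h_t,z_t)$, and total utility is $E\sum_{t\ge0}\delta^tu(h_t,c_t)$, where $0<\delta<1$. We write $E_t$ for expectation given $\mathcal F_t$. The following standard result is proved in the Appendix.

PROPOSITION 2.1: *There is a bounded Carathéodory function $V\ge0$ on $H\times K$, concave and nondecreasing in $k$, such that*

$$V(h,k)=\max_{z\in\phi(h,k)}\Big[u(h,k-R(h,z))+\delta\int V(h',P(h',z))\,\lambda(dh'\mid h)\Big].\tag{2.2}$$

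*The set $\psi(h,k)$ of maximizers has a Borel selection. The total utility of a program is at most $EV(h_0,k_0)$, with equality if and only if $z_t\in\psi(h_t,k_t)$ almost surely for all $t$.*

A program attaining this bound is *optimal*. A Borel selection $f$ of $\psi$ is an *optimal policy function*. An *invariant distribution* for $f$ is a probability on $H\times K$, with marginal $\mu$ on $H$, that is preserved by the transition

$$h_{t+1}\sim\lambda(\cdot\mid h_t),\qquad k_{t+1}=P(h_{t+1},f(h_t,k_t)).$$

² After subtracting $u(0)$ from utility, they cover the model of [8, Section 3] when the shocks are ergodic and the output functions are concave. We regard the latter property as part of the convexity of the technology, although it is not listed separately in [8].

### 2.4. *The Expansion Factor*

Define $\Gamma\in[0,\infty]$ by

$$\ln\Gamma=\sup\ \frac1T\,E\ln\frac{\min_i k_{T,i}}{\varepsilon}.\tag{2.3}$$

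The supremum is over $T\ge1$, $\varepsilon\in(0,b]$, and all programs from $k_0=\varepsilon\mathbf 1$ in which each $z_t$ is a Borel function of $h_t$. Neither $u$ nor $\delta$ enters this definition.

To illustrate, let $R(h,z)=z$ and $Z(h)=\{z\ge0:\|z\|\le1\}$. If there is one good, with output $F(\omega_{t+1},z)$ and $E\ln F(\omega_0,1)>-\infty$, then $\ln\Gamma=E\ln F_z(\omega_0,0)$. If output is $B(\omega_{t+1})z$, for matrices whose entries lie in a compact subset of $(0,\infty)$, then $\ln\Gamma=\lim T^{-1}E\ln\|B(\omega_T)\cdots B(\omega_1)\|$.

We need two other descriptions of $\Gamma$. Let $\rho>0$. A Borel function $y:H\to K$ is a *$\rho$-expansible stock* if there is a Borel function $\zeta:H\to A$ such that, almost surely,

$$y(h_0)\gg0,\qquad \zeta(h_0)\in\phi(h_0,y(h_0)),\qquad P(h_1,\zeta(h_0))\ge\rho\,y(h_1).\tag{2.4}$$

The stock $y$ need not be bounded away from zero. This is what allows an average rate of growth to be converted into a sure one.

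A bounded Borel function $q:H\to\mathbb R^m_+$, not almost everywhere zero, is a *$\rho$-price system* if for $\mu$-almost every $h$

$$\int q(h')\cdot P(h',z)\,\lambda(dh'\mid h)\le\rho\,q(h)\cdot R(h,z)\qquad\text{for all }z\in Z(h).\tag{2.5}$$

Logarithmic growth rates and prices of this kind come from the stochastic von Neumann–Gale theory of Radner [14] and Evstigneev and Schenk-Hoppé [4]. That theory concerns conical technologies. The next result allows decreasing returns and infinite marginal products, but it does not assert that the extrema are attained.

THEOREM 2.1: *Under Assumptions* A.1 *and* A.2, *if $\Gamma>0$, then*

$$\Gamma=\sup\{\rho:\text{a }\rho\text{-expansible stock exists}\}=\inf\{\rho:\text{a }\rho\text{-price system exists}\},$$

*where $\inf\emptyset=\infty$.*

PROOF: Let $\mathcal Z$ be the set of Borel selections of $Z$. Since $\Gamma>0$, some program in (2.3) gives a finite value. Its decision at date $T-1$ provides $\bar z\in\mathcal Z$ such that $\kappa(h)=\min_iP_i(h,\bar z(h^-))$ has an integrable logarithm.

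*Step 1. If a $\rho$-price system $q$ exists, then $\Gamma\le\rho$, and a stock can be $\rho'$-expansible only if $\rho'\le\rho$.*

For a $\rho'$-expansible $y$, (2.4) and (2.5) give $\rho'\int q\cdot y\,d\mu\le\rho\int q\cdot y\,d\mu$. The integral is positive and finite, so $\rho'\le\rho$.

Taking $z=\bar z(h)$ in (2.5) shows that $q(h_0)=0$ implies $q(h_1)=0$ almost surely. By ergodicity, $q\neq0$ almost everywhere. Now take a program in (2.3) for which $X=\min_ik_{T,i}/\varepsilon$ has an integrable logarithm. Iterating (2.5) gives

$$E[q(h_T)\cdot k_T\mid h_0]\le\rho^T\varepsilon\|q(h_0)\|.$$

Hence $Y=X\|q(h_T)\|/\|q(h_0)\|$ satisfies $EY\le\rho^T$. The variable

$$D=\ln\|q(h_T)\|-\ln\|q(h_0)\|=\ln Y-\ln X$$

therefore has an integrable positive part. Truncate each of the identically distributed variables $\ln\|q(h_T)\|$ and $\ln\|q(h_0)\|$ to $[-n,n]$. The resulting differences $D_n$ satisfy $ED_n=0$ and $D_n^\pm\uparrow D^\pm$, so $ED=0$. Thus $E\ln X=E\ln Y\le T\ln\rho$.

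*Step 2. If no $\rho$-price system exists and $0<\rho'<\rho$, there are Borel functions $y:H\to K$, $\zeta\in\mathcal Z$, and $\alpha:H\to(0,\rho]$, and a constant $\tau>0$, such that almost surely*

$$y\ge\tau b\mathbf 1,\quad R(h_0,\zeta(h_0))\le y(h_0),\quad P(h_1,\zeta(h_0))\ge\alpha(h_1)y(h_1),\quad \int\ln\alpha\,d\mu>\ln\rho'.\tag{2.6}$$

For $z\in\mathcal Z$ put

$$N_z(h)=\rho^{-1}P(h,z(h^-))-R(h,z(h)).$$

Let $\mathcal C$ consist of all $g\in L^1(\mu;\mathbb R^m)$ such that $g\le nN_z$ for some $n>0$ and $z\in\mathcal Z$. Since $N_z$ is concave in $z$ and $N_0=0$, the set $\mathcal C$ is a convex cone containing all nonpositive elements of $L^1$.

Suppose $\mathcal C$ is not dense. The Hahn–Banach theorem then gives a nonzero $q\in L^\infty$ with $q\ge0$ and $\int q\cdot N_z\,d\mu\le0$ for all $z\in\mathcal Z$. By the selection theorem in the Appendix, choose $z\in\mathcal Z$ that maximizes, for each $h$, the left side of (2.5) minus the right side. The maximum is nonnegative, because $0\in Z(h)$. Its integral is $\rho\int q\cdot N_z\,d\mu\le0$. So it vanishes almost everywhere, and $q$ is a $\rho$-price system, a contradiction.

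Thus $\mathcal C$ is dense. Given $\eta\in(0,1/2]$, approximate the constant function $\mathbf 1$ to obtain $n$, $z$, and a scalar function $e\ge0$ with

$$nN_z\ge(1-e)\mathbf 1,\qquad \int e\,d\mu\le\eta.$$

By (2.1), this remains true if $(n,z)$ is replaced by $(n/s,sz)$ with $0<s\le1$. We may therefore assume that $\tau=1/(2bn)\le\eta$. Set

$$\zeta=(1-\tau)z+\tau\bar z,\qquad y(h)=(1-\tau)R(h,z(h))+\tau b\mathbf 1.$$

The first two conditions in (2.6) hold. Fix $i$, write $x=nR_i(h_1,z(h_1))$, and evaluate $e$ and $\kappa$ at $h_1$. Then

$$\frac{P_i(h_1,\zeta(h_0))}{y_i(h_1)}\ge\frac{(1-\eta)\rho\,(x+1-e)^++\kappa/(2b)}{x+1/2}.$$

The right side is at least

* $(1-\eta)\rho$, if $e\le1/2$;
* $\rho/4$, if $e>1/2$ and $x\ge2e$;
* $\kappa/(6be)$, if $e>1/2$ and $x<2e$.

So the third condition holds with $\alpha=(1-\eta)\rho$ on $\{e\le1/2\}$ and $\alpha=\min\{\rho/4,\kappa/(6be)\}$ elsewhere. The latter set has measure at most $2\eta$. On it, $|\ln\alpha|\le|\ln\kappa|+e+\text{const}$, where the constant depends only on $\rho$ and $b$. Hence $\int\ln\alpha\,d\mu\to\ln\rho$ as $\eta\to0$, which gives the fourth condition.

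*Step 3. If (2.6) holds, then $\Gamma\ge\rho'$ and a $\rho'$-expansible stock exists.*

Fix $T$. Let $\sigma_0=\max(1,\rho)^{-T}$ and $\sigma_{t+1}=\sigma_t\alpha(h_{t+1})$, so that $\sigma_t\le1$ for $t\le T$. Start from $\varepsilon=b\sigma_0$, and use $z_t=\sigma_t\zeta(h_t)$ for $t<T$ and $z_t=0$ afterwards. By (2.1) and induction, this is feasible and $k_t\ge\sigma_ty(h_t)$ for $t\le T$. Therefore $\ln\Gamma\ge\int\ln\alpha\,d\mu+T^{-1}\ln\tau$. Letting $T\to\infty$ gives $\Gamma\ge\rho'$.

Next, following the construction of Loynes [7], define

$$s(h_t)=\inf_{n\ge0}\ \prod_{j=0}^{n-1}\frac{\alpha(h_{t-j})}{\rho'},$$

where the empty product is $1$. By the ergodic theorem the products tend to infinity, so $0<s\le1$ almost surely. Also $\rho's(h_1)\le s(h_0)\alpha(h_1)$. By (2.1), the stock $sy$ is $\rho'$-expansible, with activity levels $s\zeta$.

Step 1 shows that $\Gamma$ and the supremum in the theorem are at most the infimum. Steps 2 and 3 give the reverse inequalities. *Q.E.D.*

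## 3. PERSISTENCE OF OPTIMAL ACCUMULATION AND NONTRIVIAL STEADY STATES

We first show that optimal programs do not die out when $\delta\Gamma>1$. We then take time averages to obtain a steady state and remove any randomization from it. The section ends with the converse and two examples.

Suppose that $\delta\Gamma>1$. By Theorem 2.1 there is a $\rho$-expansible stock $y$ with $r=\delta\rho>1$. Fix any such stock and put $v(h)=V(h,y(h))$. Then $v(h)\ge u(h,y(h))>0$ almost surely. For $0<\tau\le1$ define

$$Q^\tau(h,k)=\frac{V(h,(1-\tau)k+\tau y(h))-(1-\tau)V(h,k)}{\tau}.$$

By concavity, $Q^\tau$ increases as $\tau$ decreases. Its limit $Q$ as $\tau\downarrow0$ is Borel, and $v=Q^1\le Q\le\infty$. In words, $Q(h,k)$ is the value assigned to $y(h)$ by the tangent to $V(h,\cdot)$ at $k$.³

The limit is finite when $k\gg0$. To see this, choose $s\in(0,1]$ with $k\ge sy(h)$. Then $(1-\tau)k+\tau y(h)\le ak$, where $a=1-\tau+\tau/s\ge1$. Since $V$ is nonnegative, concave, and nondecreasing, its value at $(1-\tau)k+\tau y(h)$ is at most $aV(h,k)$. Hence $Q(h,k)\le V(h,k)/s$.

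Along a program we write $V_t=V(h_t,k_t)$ and $Q_t=Q(h_t,k_t)$.

LEMMA 3.1: *Along every optimal program, almost surely,*

$$rE_tQ_{t+1}\le Q_t+(r-\delta)E_tV_{t+1}.\tag{3.1}$$

PROOF: Let $\zeta$ be as in (2.4), and let $0<\tau\le1/\rho$. The action $(1-\tau)z_t+\tau\zeta(h_t)$ is feasible from the stock $(1-\tau)k_t+\tau y(h_t)$. It leaves consumption at least $(1-\tau)c_t$, and hence utility at least $(1-\tau)u(h_t,c_t)$. Because $\rho>1$, its output is at least

$$(1-\tau)k_{t+1}+\tau\rho y(h_{t+1})\ \ge\ (1-\tau\rho)k_{t+1}+\tau\rho y(h_{t+1}).$$

Use this action in (2.2), and subtract $1-\tau$ times the identity $V_t=u(h_t,c_t)+\delta E_tV_{t+1}$. The result is

$$\begin{aligned}\tau Q^\tau(h_t,k_t)&\ge\delta E_t\big[V\big(h_{t+1},(1-\tau\rho)k_{t+1}+\tau\rho y(h_{t+1})\big)-(1-\tau)V_{t+1}\big]\\&=\delta E_t\big[\tau\rho\,Q^{\tau\rho}(h_{t+1},k_{t+1})-\tau(\rho-1)V_{t+1}\big].\end{aligned}$$

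Divide by $\tau$, let $\tau\downarrow0$, and apply monotone convergence. *Q.E.D.*

Since $V$ is bounded and $r>1$, inequality (3.1) keeps $Q_t$ from being large very often. If $V_t$ were also very small, the same inequality would drive $Q$ below its lower bound $v$. This leads to persistence, in a sense familiar from population dynamics [15].

THEOREM 3.1: *Under Assumptions* A.1 *through* A.3, *suppose that $\delta\Gamma>1$. For every $\epsilon>0$ there is $\eta>0$ such that every optimal program with $k_0\gg0$ almost surely satisfies*

$$\limsup_{t\to\infty}\Pr\{V_t\le\eta\}\le\epsilon,\qquad \limsup_{T\to\infty}\frac1T\,\#\{t<T:V_t\le\eta\}\le\epsilon\quad\text{a.s.}$$

PROOF: Let $C=(r-\delta)\sup V$. By (3.1), $E_tQ_{t+1}\le(Q_t+C)/r$, and so

$$E_0Q_t\le r^{-t}Q_0+\frac{C}{r-1}.\tag{3.2}$$

As $Q_0<\infty$ almost surely, the conditional Markov inequality and bounded convergence give, for every $L>0$,

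$$\limsup_t\Pr\{Q_t>L\}\le\frac{C}{(r-1)L}.\tag{3.3}$$

Put $X_t=\sqrt{Q_t}$. By Jensen's inequality, $E_tX_{t+1}\le(X_t+\sqrt C)/\sqrt r$. On each event $\{Q_0\le N\}\in\mathcal F_0$, the martingale differences $X_{t+1}-E_tX_{t+1}$ are bounded in $L^2$, by (3.2). Their averages therefore tend to zero almost surely. Summing over $t$ gives $\limsup_T T^{-1}\sum_{t<T}X_t\le\sqrt C/(\sqrt r-1)$, whence

$$\limsup_T\frac1T\,\#\{t<T:Q_t>L\}\le\frac{\sqrt C}{(\sqrt r-1)\sqrt L}\quad\text{a.s.}\tag{3.4}$$

Choose $L$ so that the right sides of (3.3) and (3.4) are at most $\epsilon/2$.

Since $u\ge0$, we have $\delta E_tV_{t+1}\le V_t$. Thus (3.1) implies $rE_tQ_{t+1}\le Q_t+(\rho-1)V_t$. Iterating both inequalities,

$$r^nE_tQ_{t+n}\le Q_t+(\rho-1)\sum_{j<n}r^j\delta^{-j}V_t\le Q_t+\rho^nV_t.$$

Let $v_n(h)=E[v(h_n)\mid h_0=h]$. Since $Q\ge v$, it follows that

$$r^nv_n(h_t)\le Q_t+\rho^nV_t.\tag{3.5}$$

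For $x>0$ we have $E[v(h_n)1_{\{v_n(h_0)\le x\}}]\le x$, and therefore

$$\mu\{v_n\le x\}\le\sqrt x+\mu\{v\le\sqrt x\}.$$

The right side does not depend on $n$ and tends to zero with $x$. Hence there is an $n$ for which $B=\{h:r^nv_n(h)\le L+1\}$ has $\mu(B)\le\epsilon/2$.

Take $\eta=\rho^{-n}$, which does not depend on the program. By (3.5), $V_t\le\eta$ implies that $Q_t>L$ or $h_t\in B$. Both assertions now follow from (3.3), (3.4), and the ergodic theorem for $(h_t)$. *Q.E.D.*

We turn to steady states, at first allowing randomized actions. Let $\mathcal Y$ be the set of probabilities on $H\times K\times A$ whose marginal on $H$ is $\mu$, with the topology of weak convergence. Let $\mathcal S$ consist of those $\nu\in\mathcal Y$ under which $z\in\psi(h,k)$ almost surely and

$$\int g(h,k)\,d\nu=\iint g(h',P(h',z))\,\lambda(dh'\mid h)\,d\nu\tag{3.6}$$

for every bounded continuous $g$. The next lemma is the Krylov–Bogolyubov argument in our setting, and is proved in the Appendix.

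LEMMA 3.2: *The sets $\mathcal Y$ and $\mathcal S$ are compact and metrizable. For every bounded Carathéodory function $g$ on $H\times(K\times A)$, the map $\nu\mapsto\int g\,d\nu$ is continuous on $\mathcal Y$. For any optimal program, every limit point of the averages $T^{-1}\sum_{t=1}^T\operatorname{Law}(h_t,k_t,z_t)$ belongs to $\mathcal S$.*

Without strict convexity, $\psi$ may have no continuous selection, so the fixed point argument of [8] is not available. Nor can we simply replace a randomized action by its mean, since this changes the law of the next stock. Instead we average whole programs and minimize a second moment.⁴

PROPOSITION 3.1: *For every $\nu_0\in\mathcal S$ there are an optimal policy function $f$ and an invariant distribution $\theta^*$ for $f$ such that*

$$\int\min(V,\eta)\,d\theta^*\ge\int\min(V,\eta)\,d\nu_0\qquad\text{for all }\eta>0.\tag{3.7}$$

PROOF: Let $\mathcal S_0$ be the set of $\nu\in\mathcal S$ whose marginal on $H\times K$ satisfies (3.7). It contains $\nu_0$ and is compact by Lemma 3.2. Choose $\nu\in\mathcal S_0$ that minimizes $\int|z|^2d\nu$. Write $\nu=\theta^*(dh,dk)\,\pi(dz\mid h,k)$, and let $f_0(h,k)=\int z\,\pi(dz\mid h,k)$.

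Draw $(h_0,k_0)$ from $\theta^*$. At each date, given all that has gone before, draw $z_t$ from $\pi(\cdot\mid h_t,k_t)$. By (3.6), every $(h_t,k_t,z_t)$ has law $\nu$, so this is an optimal program. Let $\mathcal G_t=\sigma(k_0,h_0,\dots,h_t)$ and define

$$\hat z_t=E[z_t\mid\mathcal G_t],\qquad \hat k_0=k_0,\qquad \hat k_{t+1}=P(h_{t+1},\hat z_t).$$

The law of $h_{t+1}$ given $\mathcal F_t$ depends only on $h_t$. Hence $z_t$ and $h_{t+1}$ are conditionally independent given $\mathcal G_t$, and $E[z_t\mid\mathcal G_{t+1}]=\hat z_t$. By Assumption A.2 and the conditional Jensen inequality,

$$\hat z_t\in Z(h_t),\qquad \hat k_t\ge E[k_t\mid\mathcal G_t],\qquad \hat k_t-R(h_t,\hat z_t)\ge E[c_t\mid\mathcal G_t]\ge0.$$

So $(h_t,\hat k_t,\hat z_t)$ is a program with the same initial state. Since $u$ is concave and nondecreasing, its total utility is at least that of the original program, and it too is optimal. Similarly,

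$$E\min(V(h_t,\hat k_t),\eta)\ge E\min(V_t,\eta)=\int\min(V,\eta)\,d\nu.$$

By Lemma 3.2, the time averages of the new program have a limit point $\hat\nu\in\mathcal S_0$.

By the way $z_t$ was drawn, $\hat z_t=E[f_0(h_t,k_t)\mid\mathcal G_t]$. Thus $E|\hat z_t|^2\le\int|f_0|^2d\theta^*$ for every $t$, and

$$\int|z|^2d\hat\nu\le\int|f_0|^2d\theta^*=\int|z|^2d\nu-\int|z-f_0(h,k)|^2d\nu.$$

Minimality of $\nu$ forces $z=f_0(h,k)$ $\nu$-almost surely. The Borel set on which $f_0(h,k)\in\psi(h,k)$ therefore has $\theta^*$-measure one. Let $f$ equal $f_0$ on this set, and any Borel selection of $\psi$ elsewhere. Then (3.6) says that $\theta^*$ is invariant for $f$. *Q.E.D.*

We can now prove the main result.

THEOREM 3.2: *Under Assumptions* A.1 *through* A.3, *suppose that $\delta\Gamma>1$. Then there are an optimal policy function $f$ and an invariant distribution $\theta^*$ for $f$ such that $V(h,k)>0$ $\theta^*$-almost surely. Moreover, given any $\rho$-expansible stock $y$ with $\delta\rho>1$, they can be chosen so that*

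$$\int u\big(h,k-R(h,f(h,k))\big)\,d\theta^*\ \ge\ (1-\delta)\,\frac{\delta\rho-1}{\delta\rho-\delta}\int V(h,y(h))\,d\mu\ >\ 0.\tag{3.8}$$

PROOF: Take an optimal program from $k_0=y(h_0)$. Then $Q_0=v(h_0)$ is bounded, so every $EQ_t$ is finite by (3.2). Taking expectations in (3.1) and summing gives

$$(r-1)\sum_{t=1}^TEQ_t\le EQ_0+(r-\delta)\sum_{t=1}^TEV_t.$$

Let $\nu_0\in\mathcal S$ be a limit point of the time averages of this program. Since $EQ_t\ge\int v\,d\mu$, we obtain

$$\int V\,d\nu_0\ge\frac{r-1}{r-\delta}\int v\,d\mu.\tag{3.9}$$

With $\epsilon$ and $\eta$ as in Theorem 3.1, Lemma 3.2 gives

$$\nu_0\{V=0\}\le\int(1-V/\eta)^+d\nu_0\le\epsilon.$$

As $\epsilon$ is arbitrary, $V>0$ $\nu_0$-almost surely.

Now apply Proposition 3.1. Dividing (3.7) by $\eta$ and letting $\eta\downarrow0$ gives $\theta^*\{V>0\}=1$. Taking $\eta=\sup V$ shows that (3.9) holds for $\theta^*$. Finally, by (2.2) and invariance, the left side of (3.8) equals $(1-\delta)\int V\,d\theta^*$. *Q.E.D.*

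REMARKS: (i) If optimal actions are unique, as under the strict convexity assumed in [8], then $f$ is the only optimal policy function. The theorem then gives a nontrivial invariant distribution for the continuous policy of Majumdar and Radner.

(ii) If $\phi(h,0)=\{0\}$ for all $h$, as in [8, Section 3], then $V(h,0)=0$, so $k\ne0$ almost surely under $\theta^*$. In that case Theorem 3.1 also holds with $\|k_t\|$ in place of $V_t$. Indeed, $\|k_t\|\le\eta'$ implies that $V_t\le\eta$ or $V(h_t,\eta'\mathbf 1)>\eta$. The second event depends only on $h_t$, and its probability tends to zero with $\eta'$.

The threshold in these theorems cannot be lowered for any technology with $\Gamma>0$.

THEOREM 3.3: *Under Assumptions* A.1 *and* A.2, *suppose that $0<\delta\Gamma<1$. Then there is a utility function $u(h,c)=q(h)\cdot c$, satisfying Assumption* A.3, *for which every optimal program has $u(h_t,c_t)=V_t=0$ almost surely for all $t\ge1$. In particular, every steady state yields zero utility.*

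PROOF: By Theorem 2.1 there is a $\rho$-price system $q$ with $\delta\rho<1$. Step 1 of its proof shows that $q\ne0$ almost everywhere. After changing $q$ on a null set, $u(h,c)=q(h)\cdot c$ satisfies Assumption A.3.

For any program let $a_t=E[q(h_t)\cdot k_t]$. By (2.5), total utility is at most

$$\sum_{t\ge0}\delta^t\big(a_t-\rho^{-1}a_{t+1}\big)=a_0-(\rho^{-1}-\delta)\sum_{t\ge0}\delta^ta_{t+1}.$$

Consuming the whole stock at once yields $a_0$. An optimal program therefore has $a_t=0$, and so $u(h_t,c_t)=0$, for all $t\ge1$. Since $V_t$ is the expected discounted sum of the utilities from date $t$ on, it vanishes as well. *Q.E.D.*

The utility function in Theorem 3.3 depends on the environment. Our first example shows that $\delta\Gamma>1$ is the best condition in terms of $\delta\Gamma$ even if this is not allowed. Compare [11] for independent shocks.

EXAMPLE 3.1: Let $m=J=1$, $Z(h)=[0,1]$, $R(h,z)=z$, and $P(h_{t+1},z)=a(\omega_{t+1})z$. Here $0<a\le b$, $b\ge1$, and $\ln a$ is integrable, so that $\ln\Gamma=E\ln a$. Suppose that $\delta\Gamma<1$ and $u(c)=c^\gamma$. We show that, for small $\gamma>0$, every optimal program has $k_t\to0$ almost surely.

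Take $\gamma<1$ with $\delta b^\gamma<1$, and put $D=\delta b^\gamma/(1-\delta b^\gamma)$. Since stocks grow at most by the factor $b$, we have $V(h,k)\le k^\gamma/(1-\delta b^\gamma)$. Scaling a program shows that $V(h,sk)\ge s^\gamma V(h,k)$ for $0\le s\le1$.

Let $z>0$ be optimal at $(h,k)$, let $c=k-z$, and let $w\le Dz^\gamma$ be the discounted continuation value. Comparing $z$ with $(1-\tau)z$ gives

$$(c+\tau z)^\gamma+(1-\tau)^\gamma w\le c^\gamma+w.$$

Letting $\tau\downarrow0$ shows that $c>0$ and $zc^{\gamma-1}\le w$. Thus $z/c\le D^{1/(1-\gamma)}$, a bound that tends to $\delta/(1-\delta)$ as $\gamma\to0$. It follows that $z\le s_\gamma k$, for constants $s_\gamma\to\delta$. When $s_\gamma\Gamma<1$, the ergodic theorem gives

$$k_t\le k_0\prod_{j=1}^t\big(s_\gamma a(\omega_j)\big)\to0\quad\text{a.s.}$$

Our second example shows that Theorem 3.2 cannot be strengthened to make the stock a function of the history of the shocks. It uses the device of Boldrin and Montrucchio [1] for making a prescribed policy optimal. That random maps may lack fixed points of this kind was shown by Ochs and Oseledets [12].

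EXAMPLE 3.2: Fix any $\delta\in(0,1)$. Let the $\omega_t$ be independent and equal to $\pm1$ with probability $1/2$. Let $K=[0,1]^3$ and

$$Z(h)=A=\{z\in\mathbb R^3_+:z_1+z_2\le1,\ z_3\le1\},\qquad R(h,z)=(z_1,z_2,0).$$

Output is $(z_3,z_3,z_1)$ if the next shock is $1$, and $(z_3,z_3,z_2)$ if it is $-1$. The stock $(1,1,1/2)$ can be reached from any stock in two periods, so $\Gamma=\infty$. On $[-1,1]^2$ define

$$F(x,a)=-x^2+\delta a^2-\frac{(a-g(x))^2}{1-\delta},\qquad g(x)=x+\epsilon(1-x^2).$$

For $\epsilon=0$, $-F$ is a positive definite quadratic form, with determinant $1-\delta$. Fix $\epsilon\in(0,1/2]$ so small that $F$ is concave. Note that $g$ maps $[-1,1]$ into itself. Let

$$u(c)=F(2c_3-1,\,c_2-c_1)-F(-1,0)+L(c_1+c_2)+L'c_3.$$

Let $D$ bound the absolute values of the partial derivatives of the first term on $K$. Choose $L>D$, and $L'$ with $\delta(L'-D)/2>L+D$. Then $u$ is strictly increasing and satisfies Assumption A.3.

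Every optimal action has $z_3=1$, because the third activity uses no goods and its output can be consumed. If the stocks of the first two goods equal one, an optimal action also has $z_1+z_2=1$. Otherwise, raising $z_1$ by a small $\tau$ would cost at most $(L+D)\tau$ and gain at least $\delta(L'-D)\tau/2$. In a steady state, all these equalities therefore hold at every date.

For programs that satisfy them, put $x_t=2k_{t,3}-1$ and $a_t=z_{t,1}-z_{t,2}$. Then $a_t$ can be chosen freely in $[-1,1]$, and $x_{t+1}=\omega_{t+1}a_t$. The expectations of the linear terms of $u$ do not depend on these choices. Since $x_{t+1}^2=a_t^2$,

$$\sum_{t\ge0}\delta^tF(x_t,a_t)=-x_0^2-\frac1{1-\delta}\sum_{t\ge0}\delta^t(a_t-g(x_t))^2.$$

Optimality thus requires $x_{t+1}=\omega_{t+1}g(x_t)$.

In a steady state $x_t$ is consequently symmetric, so

$$Ex_{t+1}^2=Ex_t^2+\epsilon^2E(1-x_t^2)^2.$$

Stationarity forces $x_t=\pm1$, and hence $x_n=\omega_n\cdots\omega_1x_0$. As $x_0$ is symmetric and independent of $(\omega_1,\dots,\omega_n)$, so is $x_n$. Under the invariant distribution, $x$ is therefore independent of the last $n$ shocks for every $n$, and hence of $h$.

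Thus, given the entire history, the stock of the third good is $0$ or $1$ with equal probability. No steady state is a function of the history. Moreover, the optimal programs from $(1,1,0)$ and $(1,1,1)$ never approach each other.

³ Comparison with a convex combination of the current stock and a productive stock is familiar from the deterministic theory; see the primal approach of [6].

⁴ Averaging by conditional expectation is a standard device in convex stochastic models. Randomized stationary solutions, and the subsequent elimination of randomization, also appear in the von Neumann–Gale theory [4].

## APPENDIX

We use the following case of the selection theorem of Brown and Purves [3]. Let $X$ and $Y$ be Polish spaces, and let $D\subset X\times Y$ be a Borel set with nonempty compact sections $D_x$. Let $G:D\to\mathbb R$ be Borel, and continuous on each section. Then there is a Borel map that assigns to each $x$ a maximizer of $G(x,\cdot)$ on $D_x$. In particular, the maximum is Borel in $x$.

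PROOF OF PROPOSITION 2.1: Let $\mathcal V$ be the set of bounded nonnegative Carathéodory functions on $H\times K$ that are concave and nondecreasing in $k$. It is complete in the supremum metric. For $w\in\mathcal V$, let $\mathsf Tw$ be the right side of (2.2) with $w$ in place of $V$.

For fixed $h$, the graph of $\phi(h,\cdot)$ is compact and convex. On it the maximand is concave and, by bounded convergence, continuous. So the maximum is attained, and $\mathsf Tw(h,\cdot)$ is concave and upper semicontinuous. It is also bounded, nonnegative, and nondecreasing.

If $k^n\to k$, there are numbers $s_n\in[0,1]$ with $s_n\to1$ and $k^n\ge s_nk$. Then $\mathsf Tw(h,k^n)\ge s_n\mathsf Tw(h,k)$, which gives lower semicontinuity. Measurability follows from the selection theorem.

Thus $\mathsf T$ maps $\mathcal V$ into itself. It is a contraction of modulus $\delta$, and so has a fixed point $V$. The selection theorem provides a Borel selection of $\psi$.

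Let $\Delta(h,k,z)$ be $V(h,k)$ minus the maximand in (2.2). It is nonnegative for $z\in\phi(h,k)$, and vanishes there exactly on $\psi(h,k)$. For any program, telescoping gives

$$EV(h_0,k_0)-E\sum_{t\ge0}\delta^tu(h_t,c_t)=\sum_{t\ge0}\delta^tE\Delta(h_t,k_t,z_t).$$

This proves the last assertion. The identity does not use the law of $h_0$, so $V(h,k)$ is the maximal total utility from every state $(h,k)$. *Q.E.D.*

PROOF OF LEMMA 3.2: Since $\mu$ is tight and $X=K\times A$ is compact, $\mathcal Y$ is tight. It is also closed, and hence compact and metrizable by Prohorov's theorem.

Let $g$ be a bounded Carathéodory function. Then $h\mapsto g(h,\cdot)$ is a bounded Borel map into the separable Banach space $C(X)$. Approximate it in $L^1(\mu;C(X))$ by simple maps, and approximate the indicators in these by bounded continuous functions. This gives bounded, jointly continuous functions $g_n$ with

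$$\sup_{\nu\in\mathcal Y}\Big|\int(g-g_n)\,d\nu\Big|\le\int\sup_{x\in X}|g(h,x)-g_n(h,x)|\,\mu(dh)\to0.$$

Hence $\nu\mapsto\int g\,d\nu$ is continuous on $\mathcal Y$.

Extend $\Delta$ to all $z\in A$ by evaluating utility at $(k-R(h,z))^+$. The function

$$\min\big\{1,\ \|(l(h,z)-M(h))^+\|+\|(R(h,z)-k)^+\|+|\Delta(h,k,z)|\big\}$$

is bounded and Carathéodory, and it vanishes exactly when $z\in\psi(h,k)$. The inner integral in (3.6) is also a bounded Carathéodory function. Both conditions that define $\mathcal S$ are therefore closed, and $\mathcal S$ is compact.

The time averages of an optimal program satisfy the first condition exactly. They satisfy (3.6) with an error of at most $2\sup|g|/T$. Their limit points thus lie in $\mathcal S$. *Q.E.D.*
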